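# Pricing for Fairness on Fixed Routes: Guarantees That Depend Only on Congestion and Route Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed bandwidth allocation on fixed routes, where one allocation must approximate every canonical utility function (symmetric, concave, non-decreasing, and zero at zero). Cho and Goel obtained ratio $O(\log\rho)$ in $O(\log^2\rho)$ iterations. Here $\rho$ is the largest of the number of flows, the number of edges, and the ratio between the extreme capacities.

We remove all three quantities from both bounds. Suppose that each edge carries at most $\Delta$ flows, that each route has at most $d$ edges, and that the agents run synchronously and know $\Delta$ and $d$. Our deterministic algorithm has ratio $O(\log\min\{\Delta,d\})$ and takes $O(\log\Delta\cdot\log d/\log\log d)$ iterations, for arbitrary capacities. A flow sees only sums along its route, and an edge sees only sums over its flows.

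The ratio is optimal up to a constant factor for all $\Delta$ and $d$. With $\mathrm{poly}(1/\epsilon)$ times as many iterations, it is at most $(1+\epsilon)H_\Delta$. The harmonic number $H_\Delta$ is exactly the best worst-case ratio when route lengths are unrestricted, even for centralized algorithms.

## 1 Introduction

A network operator who divides bandwidth among flows may care about throughput, about the worst-off flow, or about some compromise between the two. Cho and Goel [6] showed that a distributed pricing algorithm can serve all of these goals together, at a logarithmic loss. Their bounds on the loss and on the running time grow with the size of the network and with the spread of its capacities.

We show that this growth is unnecessary. The best worst-case ratio is governed by the smaller of two local parameters: the number of flows on an edge and the number of edges on a route. A distributed algorithm attains this ratio up to a constant factor, and its number of iterations depends only on these two parameters. In particular, routes of bounded length give a constant ratio, whatever the capacities and the number of flows.

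### 1.1 Problem description

There are $m$ edges and $n$ flows. Edge $e$ has capacity $c_e>0$, and flow $i$ has a fixed non-empty route $p_i$. Let $N_e=\{i:e\in p_i\}$. An allocation $x\ge0$ is *feasible* if $\sum_{i\in N_e}x_i\le c_e$ for every $e$. Our algorithm treats routes as arbitrary sets, so edges and flows may stand for any resources and tasks.

Put $R=\max_e c_e/\min_e c_e$ and $\rho=\max\{n,m,R\}$. Let $\Delta,d\ge2$ be integers such that $|N_e|\le\Delta$ for every edge and $|p_i|\le d$ for every flow. We write $H_k=1+\frac12+\dots+\frac1k$, and we read $\log\log d$ as $\max\{1,\ln\ln d\}$.

A function $U$ on the non-negative orthant is *canonical* if it is symmetric, concave and non-decreasing, and $U(0)=0$. The *simultaneous approximation ratio* $r(x)$ is the least $\alpha$ such that $\alpha U(x)\ge U(y)$ for all canonical $U$ and all feasible $y$.

We use the communication pattern of [3, 6, 12], with one agent for each edge and each flow. An *iteration* has two parts:

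1. Every edge posts one non-negative number, and every flow learns the sum along its route.
2. Every flow sends one non-negative amount, and every edge learns the total sent through it.

The agents start together, count iterations, and keep local state. They all know $\Delta$, $d$ and an accuracy parameter $\epsilon$. Each edge also knows its own capacity.

In [6] the posted number is always the edge's dual cost, whereas our edges sometimes post zero or a rescaled number. Also, the amounts sent in [6] are increments of the allocation itself. Section 4.3 shows that our algorithm can be run in that way too.

### 1.2 Motivation and related work

Kumar and Kleinberg [15] and Goel and Meyerson [9] developed the centralized theory, which gives $r(x)=O(\log n+\log R)$. As noted in [6], the examples of [15] leave essentially no room for improvement as a function of $\rho$. This does not tell us which features of a network cause the loss. *Must the loss grow with the capacity ratio, or with the number of flows when routes are short? What is its exact value?*

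The closest earlier result is the algorithm of Cho and Goel [6], whose analysis gives ratio $12\ln\rho+2$ in $O(\log^2\rho)$ iterations. Goel and Nazerzadeh [10] studied continuous-time protocols that reach a logarithmic ratio from an arbitrary initial state. Banerjee, Deo-Campo Vuong and Kleinberg [1] recently obtained exact majorization guarantees in a different setting, online allocation over polymatroids.

For a single linear objective, Kuhn, Moscibroda and Wattenhofer [13, 14] obtain constant-factor approximations with small messages. Their number of rounds is a product of two logarithms of degree-like parameters. They also give a logarithmic-round algorithm with unbounded messages, a model we do not consider. The recent solver of Diakonikolas and Kornowski [8] uses $O(\epsilon^{-1}\log n\log(mn/\epsilon))$ matrix-vector products. One could solve a linear program for each scale of bandwidth and average the answers, but that argument loses a factor equal to the number of scales, which depends on $R$. *Can a distributed algorithm attain the optimal ratio in a number of iterations independent of $n$, $m$ and $R$?*

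Several ingredients of our answer are borrowed.

- Cho and Goel [6] introduced the use of dual costs at different times to certify different objectives.
- The harmonic bound on loads is the dual-fitting calculation for greedy set cover [7].
- Starting costs near $1/d$ in order to obtain a $\log d$ bound comes from online packing [5].
- Mixing large and small steps to save a $\log\log$ factor comes from distributed covering algorithms [2, 4].
- Our treatment of capacities combines weight bucketing [16] with the shifting technique [11].

### 1.3 Overview of results and techniques

Define
$$\Gamma=\frac{\ln\Delta\cdot\ln d}{\ln\Delta+\ln d}\le\ln\min\{\Delta,d\}.$$
Our main result is Theorem 4.1. For $0<\epsilon\le1/10$, in the model above, it gives a feasible allocation with
$$r(x)\le(1+O(\epsilon))\min\{H_\Delta,\ \Gamma+2\ln(1/\epsilon)\}$$
after $O(\epsilon^{-7}\log(\Delta/\epsilon)\log d/\log\log d)$ iterations. The constants hidden by $O(\cdot)$ are absolute.

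Theorem 4.3 gives lower bounds that hold for every feasible allocation on certain unit-capacity lines. With suitable choices of $\epsilon$, the two theorems compare as follows.

| Restriction | Ratio achieved | Worst-case lower bound |
|---|---|---|
| both $\Delta$ and $d$ | $O(\log\min\{\Delta,d\})$ | $\Omega(\log\min\{\Delta,d\})$ |
| $\Delta$ only | $(1+\epsilon)H_\Delta$ | $H_\Delta$ |
| $d$ only | $(1+o(1))\ln d$ | $H_d$ |
| $\rho$ only | $(1/2+o(1))\ln\rho$ | $(0.404-o(1))\ln\rho$ |

The last row takes $o(\log^2\rho)$ iterations. So both guarantees of [6] improve even when they are expressed in terms of $\rho$ alone.

In our algorithm, all active flows share a rate that grows geometrically. A flow stops once its route costs 1. An edge whose active flows fill a fraction $\lambda$ of its capacity raises its cost about $\lambda/(1-\lambda)$ times as fast as the rate grows, both measured on a logarithmic scale. This is the speed that its active flows can pay for. Load then accumulates only while both the rate and the cost are moving. Their logarithmic ranges are about $\ln\Delta$ and $\ln d$, which explains the formula for $\Gamma$. A separate thinning procedure keeps $\lambda\le1$.

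The main difficulty is that the minimum rate is one of our objectives, so we cannot neglect even a small fraction of the flows. This matters twice. First, initial costs near $1/d$ are too large to be absorbed as an additive error, as the much smaller initial costs of [6] are. Lemma 3.4 cancels them edge by edge. Second, separating the scales of capacity requires setting some flows aside. Section 4.1 recovers their share exactly by averaging.

We do not prove that the number of iterations is optimal in general. For $d=2$ and constant $\epsilon$, it is within $O(\log\log\Delta)$ of the lower bound for fractional matching [14]. We also do not treat multi-path routing or arbitrary initial states.

Section 2 recalls the facts we need about majorization. Section 3 analyzes a basic algorithm that already has the desired ratio, but whose running time depends on the capacities. Section 4 removes that dependence, proves the lower bounds, and discusses implementation.

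## 2 Background: Majorization and Thresholds

For $x\ge0$, let $P_k(x)$ be the sum of its $k$ smallest coordinates. Each $P_k$ is canonical. The following theorem says that these functions control all the others [9, 17].

**Theorem 2.1** *Let $x,y\ge0$ satisfy $P_k(x)\ge P_k(y)$ for $1\le k\le n$. Then $U(x)\ge U(y)$ for every symmetric, concave, non-decreasing $U$.*

We use a standard reformulation. For $t\ge0$, define
$$F_t(x)=\sum_i\min\{x_i,t\}.$$

**Lemma 2.2** *Let $\alpha\ge1$, and suppose that $F_t(\alpha x)\ge F_t(y)$ for all $t\ge0$ and all feasible $y$. Then $U(\alpha x)\ge U(y)$ for all feasible $y$ and all symmetric, concave, non-decreasing $U$. Moreover, $r(x)\le\alpha$.*

**Proof:** For any $u\ge0$ we have $F_t(u)\le P_k(u)+(n-k)t$, with equality when $t$ is the $k$-th smallest coordinate of $u$. Hence
$$P_k(u)=\max_{t\ge0}\big(F_t(u)-(n-k)t\big).$$
It follows that $P_k(\alpha x)\ge P_k(y)$, and Theorem 2.1 applies. If also $U(0)=0$, concavity gives $\alpha U(x)\ge U(\alpha x)$. ∎

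We will also use the function
$$\phi(a,b)=\frac{ab}{a+b}=\min_{0\le\theta\le1}\big(\theta^2a+(1-\theta)^2b\big)\qquad(a,b\ge0),$$
where $\phi(0,0)=0$. The second expression shows that $\phi$ is non-decreasing and homogeneous of degree one. It also gives, for non-negative arguments,
$$\sum_j\phi(a_j,b_j)\le\phi\Big(\sum_ja_j,\sum_jb_j\Big),\qquad \phi(a+u,b+u)\le\phi(a,b)+u.\tag{1}$$

## 3 The Basic Algorithm and Its Analysis

In this section the agents also know positive numbers $c_-$ and $c_+$ such that $c_-\le c_e\le c_+$ for every edge. Fix $0<\epsilon\le1/10$ and set
$$\gamma=\epsilon^2,\qquad \eta=\frac{\epsilon^2}{d},\qquad K=2+\sqrt{\ln d},\qquad T=\left\lceil\frac{\ln(1/\eta)}{\ln K}+\frac{3K}{\epsilon^3}\right\rceil.$$
Let $\tau_j=(1+\gamma)^j\epsilon c_-/\Delta$, and let $J$ be the least integer with $\tau_J>c_+$.

Each flow is either *active* or *frozen*. Active flows have a common rate $\tau$, and a frozen flow $i$ has a final rate $z_i$. Edge $e$ has a dual cost $l_e$, and $w_i=\sum_{e\in p_i}l_e$.

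Let $a_e$ be the number of active flows on $e$, and let $\lambda_e=\tau a_e/c_e$. We call $e$ *heavy* if $\lambda_e>1$. Let $h_i$ be the sum of $l_e$ over the heavy edges of $p_i$.

```
FAIR-RATES
1  τ ← τ_0;  l_e ← η for every edge;  every flow is active
2  repeat J times
3      GROW
4      repeat T times: THIN

GROW
1  for every edge e
2      g_e ← γ λ_e / (1 + ε − λ_e);  l_e ← (1 + g_e) l_e
3  τ ← (1 + γ) τ
4  every active flow with w_i ≥ 1 freezes and sets z_i ← τ

THIN
1  an active flow is tight in this step if h_i ≥ ε/K
2  for every heavy edge e
3      if at most ε a_e flows on e are tight
4          then l_e ← K l_e            /* fast raise */
5          else l_e ← (1 + ε) l_e      /* slow raise */
6  every active flow with w_i ≥ 1 freezes and sets z_i ← τ
```

Informally, GROW increases the common rate and may make some edges heavy. THIN raises the costs of those edges until enough of their flows have frozen. A heavy edge takes a fast raise when nearly all of its active flows can afford one. Otherwise, many of its flows are already making steady progress towards freezing.

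A *step* is one call of GROW or THIN. *Checkpoint $j$*, for $0\le j\le J$, is the moment after $j$ executions of the outer loop. At that moment $\tau=\tau_j$.

Later we will run the algorithm with slightly inaccurate readings of $w_i$ and $h_i$. For this reason, the analysis uses only the following consequences of the tests:
$$\begin{aligned}
&\text{between steps:}&&i\text{ active}\Rightarrow w_i<1, && i\text{ frozen}\Rightarrow w_i\ge1-\epsilon;\\
&\text{in line 1 of THIN:}&&i\text{ tight}\Rightarrow h_i\ge\tfrac{\epsilon}{2K}, && i\text{ active, not tight}\Rightarrow h_i<\tfrac{\epsilon}{K}.
\end{aligned}\tag{2}$$
The first implication holds initially because $d\eta<1$.

**Feasibility:** We first show that thinning finishes on time. We then bound the factor by which $z$ must be scaled down.

**Lemma 3.1** *At every checkpoint, $\lambda_e\le1$ for all $e$.*

**Proof:** At checkpoint 0 we have $\lambda_e\le\epsilon$. Assume the claim up to checkpoint $j$. Then $0\le g_e\le\gamma/\epsilon=\epsilon$ in every call of GROW before checkpoint $j+1$, so no cost decreases up to that time.

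Suppose that $e$ is heavy at checkpoint $j+1$, and let $D=c_e/\tau_{j+1}$. Since $a_e$ never increases, $e$ was heavy in all $T$ preceding calls of THIN. By the induction hypothesis, it had at most $(1+\gamma)D$ active flows when these calls began.

The edge still has an active flow, so $l_e<1$. It has therefore made fewer than $\ln(1/\eta)/\ln K$ fast raises.

Every heavy edge multiplies its cost by at least $1+\epsilon$ in each call of THIN. So whenever flow $i$ is tight, $w_i$ grows by at least $\epsilon h_i\ge\epsilon^2/(2K)$. A flow is thus tight at most $1+2K/\epsilon^2$ times. Each slow raise of $e$ requires more than $\epsilon a_e>\epsilon D$ tight flows on $e$. Hence the number of slow raises of $e$ in these $T$ calls is at most
$$\frac{(1+\gamma)D\,(1+2K/\epsilon^2)}{\epsilon D}\le\frac{3K}{\epsilon^3}.$$
Altogether $e$ made fewer than $T$ raises in these calls, a contradiction. ∎

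Since $\tau_J>c_+$, the lemma implies that every flow is frozen at checkpoint $J$. If $j$ is the last checkpoint at which $i$ is active, then $z_i=\tau_{j+1}$. The definition of $g_e$ also gives, in every call of GROW,
$$0\le g_e\le\epsilon,\qquad \lambda_e(\gamma+g_e)=(1+\epsilon)g_e.\tag{3}$$

Let $A=\ln(\Delta/\epsilon)$ and $B=\ln(d/\epsilon^2)$. Both exceed 2, so $\phi(A,B)\ge1$. Define
$$L=\min\{(1+\gamma)H_\Delta,\ (1+6\epsilon)\phi(A,B)\}.$$

**Lemma 3.2** *The allocation $z/L$ is feasible. Moreover, $z_i\le(1+\gamma)\min_{e\in p_i}c_e$ for every flow $i$.*

**Proof:** Fix an edge $e$. If the $k$-th largest final rate on $e$ is $\tau_{j+1}$, then at least $k$ flows on $e$ were active at checkpoint $j$. Lemma 3.1 gives $k\tau_j\le c_e$, so this rate is at most $(1+\gamma)c_e/k$. Taking $k=1$ proves the second claim. Summing over $k$ gives
$$\sum_{i\in N_e}z_i\le(1+\gamma)H_\Delta c_e.$$

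For the other bound, write $\lambda^{(j)}$ for the value of $\lambda_e$ at checkpoint $j$, and $g^{(j)}$ for the value of $g_e$ in the next call of GROW. Let $j_0$ be the least index with $\tau_{j_0}\ge\epsilon c_e/\Delta$. Then $\tau_{j_0}\le2\epsilon c_e/\Delta$. Let $S=\{j\ge j_0:\lambda^{(j)}>0\}$.

Each flow active at checkpoint $j$ gains $\gamma\tau_j$ in the next step. By (3) and (1),
$$\begin{aligned}
\frac1{c_e}\sum_{i\in N_e}z_i&\le2\epsilon+\sum_{j\in S}\gamma\lambda^{(j)}
=2\epsilon+(1+\epsilon)\sum_{j\in S}\phi(\gamma,g^{(j)})\\
&\le2\epsilon+(1+\epsilon)\,\phi\Big(\gamma|S|,\sum_{j\in S}g^{(j)}\Big).
\end{aligned}\tag{4}$$

We may assume that $S$ is non-empty. We bound the two arguments of $\phi$ using the inequality $u\le(1+u)\ln(1+u)$ for $u\ge0$.

For $j\in S$ we have $\epsilon c_e/\Delta\le\tau_j\le c_e$. Hence $(|S|-1)\ln(1+\gamma)\le A$, and
$$\gamma|S|\le\gamma+(1+\gamma)A\le(1+2\epsilon)A.$$
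At the last checkpoint in $S$ the edge has an active flow, so $l_e<1$. Hence $\eta\prod_{j\in S}(1+g^{(j)})\le1+\epsilon$, and
$$\sum_{j\in S}g^{(j)}\le(1+\epsilon)(B+\epsilon)\le(1+2\epsilon)B.$$
The right side of (4) is therefore at most
$$2\epsilon+(1+\epsilon)(1+2\epsilon)\phi(A,B)\le(1+6\epsilon)\phi(A,B).\qquad∎$$

**Approximation guarantee:** We charge increases in dual cost to the flows, through payments that exist only in the analysis. Suppose that a step changes $(\tau,l_e)$ to $(\tilde\tau,\tilde l_e)$. Every flow on $e$ that is active at the start of the step pays $\tilde\tau\tilde l_e-\tau l_e$ to $e$. The one exception is that a tight flow pays nothing for a fast raise. Let $\pi_{ie}\ge0$ be the total paid so far by $i$ to $e$.

**Lemma 3.3** *The following hold between steps.*

1. *For every edge $e$, $\ (1-\epsilon)c_e(l_e-\eta)\le\sum_{i\in N_e}\pi_{ie}$.*
2. *If $i$ is active and $e\in p_i$, then $\pi_{ie}\le\tau l_e$.*
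3. *If $i$ is frozen, then $\sum_{e\in p_i}\pi_{ie}\le(1+\epsilon)z_i$.*

**Proof:**

1. Both sides start at zero. In THIN, only a heavy edge changes its cost, and at least $(1-\epsilon)a_e$ flows pay it. Since $\tau a_e>c_e$, it receives at least $(1-\epsilon)c_e(\tilde l_e-l_e)$. In GROW, by (3), an edge receives
$$\tau a_el_e\big((1+\gamma)(1+g_e)-1\big)\ge c_el_e\lambda_e(\gamma+g_e)\ge c_el_eg_e=c_e(\tilde l_e-l_e).$$

2. Each payment is at most the increase of $\tau l_e$ in that step, and these increases telescope.

3. Consider the step in which $i$ freezes, and let $\tau$, $w_i$ and $h_i$ denote the values at its start. By part 2, the earlier payments of $i$ total at most $\tau w_i<\tau$.

   If the step is GROW, the total afterwards is at most $\tilde\tau\sum_{e\in p_i}\tilde l_e\le(1+\epsilon)\tilde\tau$, and $z_i=\tilde\tau$.

   If the step is THIN, then $z_i=\tau$. A tight flow pays only for slow raises, which cost it at most $\epsilon\tau w_i<\epsilon\tau$. A flow that is not tight pays at most $K\tau h_i<\epsilon\tau$. ∎

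We next eliminate the initial cost $\eta$. Define the *reduced costs*
$$l'_e=\max\{0,\ l_e-\epsilon/d\},\qquad v_i=\sum_{e\in p_i}l'_e.$$
The amount subtracted is $1/\epsilon$ times the initial cost. This margin lets us charge an active flow only for its reduced cost.

**Lemma 3.4** *At any checkpoint, let $Z$ be the set of frozen flows and $I$ the set of active flows. Then*
$$\sum_ec_el'_e\le\frac{1+\epsilon}{(1-\epsilon)^2}\Big(\sum_{i\in Z}z_i+\tau\sum_{i\in I}v_i\Big).$$

**Proof:** Let $\Pi_e=\sum_{i\in Z\cap N_e}\pi_{ie}$. We claim that every edge satisfies
$$(1-\epsilon)^2c_el'_e\le\Pi_e+\tau a_el'_e.\tag{5}$$
This is immediate if $l'_e=0$ or $\lambda_e\ge(1-\epsilon)^2$.

Otherwise $l_e=l'_e+\epsilon/d$, and so $l_e-\eta=l'_e+(1-\epsilon)\epsilon/d$. Parts 1 and 2 of Lemma 3.3 give
$$(1-\epsilon)c_el'_e+(1-\epsilon)^2\frac{\epsilon c_e}{d}\ \le\ \Pi_e+\tau a_el_e\ =\ \Pi_e+\tau a_el'_e+\lambda_e\frac{\epsilon c_e}{d}.$$
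Since $\lambda_e<(1-\epsilon)^2$, inequality (5) follows.

Now sum (5) over the edges. Part 3 of Lemma 3.3 gives $\sum_e\Pi_e\le(1+\epsilon)\sum_{i\in Z}z_i$, and $\sum_ea_el'_e=\sum_{i\in I}v_i$. ∎

Set
$$\sigma=\frac{1+\epsilon}{(1-\epsilon)^2(1-2\epsilon)}=1+O(\epsilon).$$

**Theorem 3.5** *The output of* FAIR-RATES *satisfies $F_t(\sigma z)\ge F_t(y)$ for every $t\ge0$ and every feasible $y$. Consequently, the feasible allocation $z/L$ has $r(z/L)\le\sigma L$.*

**Proof:** If $t<\sigma\tau_0$, then $F_t(\sigma z)=nt\ge F_t(y)$.

Otherwise, consider the last checkpoint $j$ with $\sigma\tau_j\le t$, and take $Z$, $I$, $l'$ and $v$ at that checkpoint. A flow in $Z$ has $\sigma z_i\le t$. If $I$ is non-empty, then $j<J$, and each flow in $I$ has $\sigma z_i\ge\sigma\tau_{j+1}>t$. Thus
$$F_t(\sigma z)=\sigma\sum_{i\in Z}z_i+t|I|.$$

For $i\in Z$, (2) gives $v_i\ge w_i-\epsilon\ge1-2\epsilon$, so $\min\{y_i,t\}\le v_iy_i/(1-2\epsilon)$. For $i\in I$ we have $0\le v_i<1$, so $\min\{y_i,t\}\le v_iy_i+(1-v_i)t$. Feasibility of $y$ gives $\sum_iv_iy_i\le\sum_ec_el'_e$. Combining these facts with Lemma 3.4,
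$$\begin{aligned}
F_t(y)&\le\frac1{1-2\epsilon}\sum_ec_el'_e+t\sum_{i\in I}(1-v_i)\\
&\le\sigma\sum_{i\in Z}z_i+\sigma\tau_j\sum_{i\in I}v_i+t\sum_{i\in I}(1-v_i)\\
&\le\sigma\sum_{i\in Z}z_i+t|I|.
\end{aligned}$$
The last claim of the theorem follows from Lemmas 2.2 and 3.2. ∎

**Running time:** Every agent can compute $\tau$ by counting iterations. In one initial iteration, all flows send $\tau$, so that each edge learns $a_e$.

A call of GROW takes one iteration. The edges post their new costs, and the flows that remain active send $\tau$.

A call of THIN takes two iterations. In the first, heavy edges post $l_e$, other edges post zero, and tight flows send $\tau$. The second is the same as in GROW.

The total is $1+J(2T+1)$ iterations, where
$$J=O\Big(\epsilon^{-2}\log\frac{\Delta c_+}{\epsilon c_-}\Big),\qquad T=O\Big(\epsilon^{-3}\frac{\log d}{\log\log d}\Big).\tag{6}$$

## 4 Extensions and Improvements

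### 4.1 A number of iterations independent of the capacities

The capacities enter the bounds of Section 3 only through $J$. We now split them into blocks of bounded range and process all blocks at once. The agents no longer need to know $c_-$ or $c_+$.

**Theorem 4.1** *Let $0<\epsilon\le1/10$. In the model of Section 1.1, with fixed routes and arbitrary positive capacities, a deterministic algorithm takes*
$$O\Big(\epsilon^{-7}\log\frac{\Delta}{\epsilon}\cdot\frac{\log d}{\log\log d}\Big)$$
*iterations and returns a feasible $x$ with $r(x)\le\alpha$, where*
$$\alpha\le(1+O(\epsilon))\min\Big\{H_\Delta,\ \frac{\ln\Delta\cdot\ln d}{\ln\Delta+\ln d}+2\ln\frac1\epsilon\Big\}.$$
*Moreover, $U(\alpha x)\ge U(y)$ for all feasible $y$ and all symmetric, concave, non-decreasing $U$.*

**Proof:** Set $G=\Delta/\epsilon$ and $M=\lceil1/\epsilon\rceil+1$. Let $u_i=\min_{e\in p_i}c_e$.

*Classes.* The class of edge $e$ is $\kappa_e=\lfloor\log_Gc_e\rfloor$. The class of flow $i$ is $\kappa_i=\min_{e\in p_i}\kappa_e$. In a preliminary iteration, each edge posts $(2d)^{-\kappa_e}$. The sum seen by flow $i$ lies in $[(2d)^{-\kappa_i},\,d(2d)^{-\kappa_i}]$. These intervals are disjoint for different classes, so each flow learns its class.

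*Passes.* We make $M$ passes, indexed by $s=0,\dots,M-1$. In pass $s$, block $b\in\mathbb Z$ consists of the classes
$$s+bM,\ \dots,\ s+(b+1)M-1.$$
A flow *rests* during the pass if its class is the highest in its block. Every flow rests in exactly one pass.

The subinstance of block $b$ consists of the edges and the non-resting flows of that block, with each route restricted to those edges. A restricted route still contains an edge of capacity $u_i$. On this subinstance we run FAIR-RATES with
$$c_-=G^{s+bM},\qquad c_+=G^{s+(b+1)M}.$$
Let $z^s$ collect the outputs of all blocks. A resting flow sends nothing and has $z^s_i=0$.

*Running the blocks together.* The ratio $c_+/c_-=G^M$ is the same in every block, so all blocks follow the same schedule. At any moment, the rates $\tau$ of consecutive blocks differ by a factor of $G^M$. A flow of block $b$ uses only edges of blocks $b$ and higher.

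Consider an edge whose block has current rate $\tau$. Each flow of that block sends it $0$ or $\tau$. Flows of lower blocks send it at most $\Delta\tau/G^M\le\epsilon\tau$ in total. Dividing by $\tau$ and rounding down therefore recovers the exact count that the edge needs.

For the other direction, let $Q=4dK^2/\epsilon$. An edge of block $b$ multiplies whatever it posts by $Q^{-b}$. A flow of block $b$ multiplies the sum it receives by $Q^b$.

An edge changes its cost only while it has an active flow of its own block, and hence only while $l_e<1$. The change is by a factor of at most $K$, so costs never exceed $K$. Edges of higher blocks thus add between $0$ and $dK/Q=\epsilon/(4K)$ to a reading of $w_i$ or $h_i$. Tests made with such readings satisfy (2). By induction on the steps, the analysis of Section 3 applies to every subinstance.

*Feasibility.* Fix a pass $s$ and an edge $e$ of block $b$. By Lemma 3.2, the flows of block $b$ put at most $Lc_e$ on $e$.

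A non-resting flow of a lower block has class at most $s+bM-2$, so $u_i<G^{s+bM-1}\le c_e/G$. By Lemma 3.2 again, such flows put at most $\Delta(1+\gamma)c_e/G\le2\epsilon c_e$ on $e$.

Define
$$\bar z=\frac1{M-1}\sum_{s=0}^{M-1}z^s,\qquad L'=(1+\epsilon)(L+2\epsilon),\qquad x=\frac{\bar z}{L'}.$$
Since $M/(M-1)\le1+\epsilon$, the allocation $x$ is feasible.

*Approximation.* Let $W_s$ be the set of flows that do not rest in pass $s$. A feasible $y$ restricts to a feasible allocation of each subinstance. Summing Theorem 3.5 over the blocks gives
$$\sum_{i\in W_s}\min\{\sigma z^s_i,t\}\ge\sum_{i\in W_s}\min\{y_i,t\}.$$
Each $\bar z_i$ is the average of $z^s_i$ over the $M-1$ passes with $i\in W_s$. By concavity of $\min\{\cdot,t\}$,
$$F_t(\sigma\bar z)\ge\frac1{M-1}\sum_s\sum_{i\in W_s}\min\{\sigma z^s_i,t\}\ge\frac1{M-1}\sum_s\sum_{i\in W_s}\min\{y_i,t\}=F_t(y).$$
Lemma 2.2 now applies with $\alpha=\sigma L'=(1+O(\epsilon))L$. By (1), $\phi(A,B)\le\Gamma+2\ln(1/\epsilon)$, which gives the stated bound on $\alpha$.

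*Running time.* Since $c_+/c_-=G^M$, equation (6) gives $J=O(\epsilon^{-3}\log(\Delta/\epsilon))$. The total is $O(MJT)$ iterations, as claimed. ∎

Taking $\epsilon=1/10$ gives ratio $O(\log\min\{\Delta,d\})$ in $O(\log\Delta\log d/\log\log d)$ iterations. For large $d$, taking $\epsilon=1/\ln d$ gives ratio at most $\ln d+2\ln\ln d+O(1)$.

If only $\rho$ is known and it is large, take $\Delta=d=\lceil\rho\rceil$ and $\epsilon=(\ln\ln\rho)^{-1/8}$. This gives ratio $(1/2+o(1))\ln\rho$ in $o(\log^2\rho)$ iterations.

### 4.2 Lower bounds on line networks

Lower bounds for simultaneous approximation go back to [15]. To compare with Theorem 4.1, we need one that tracks $\Delta$, $d$ and the leading constant.

**Lemma 4.2** *Let $s_1>\dots>s_k>s_{k+1}=0$ and $d_1>\dots>d_k>d_{k+1}=0$ be integers. There is a unit-capacity line, with $s_1$ flows on each edge and routes of at most $d_1$ edges, on which every feasible $x$ satisfies*
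$$r(x)\ge\sum_{j=1}^k\Big(1-\frac{s_{j+1}}{s_j}\Big)\Big(1-\frac{d_{j+1}}{d_j}\Big).$$

**Proof:** Let the line have $m=\mathrm{lcm}(d_1,\dots,d_k)$ edges. For each $j$, cut it into intervals of length $d_j$, and place $s_j-s_{j+1}$ flows on each interval. These flows form group $j$, which has $n_j=m(s_j-s_{j+1})/d_j$ members.

Let $x$ be feasible with $r(x)$ finite, and let $X_j$ be the total rate of group $j$. Adding up the capacity constraints gives $\sum_jd_jX_j\le m$.

Fix $j$. Give rate $1/s_j$ to every flow in groups $j,\dots,k$, and rate zero to the rest. This allocation is feasible, and its $n_1+\dots+n_j$ smallest coordinates sum to $n_j/s_j$. The corresponding sum for $x$ is at most $X_1+\dots+X_j$. Hence $r(x)(X_1+\dots+X_j)\ge n_j/s_j$.

Summation by parts now gives
$$r(x)\,m\ \ge\ r(x)\sum_j(d_j-d_{j+1})(X_1+\dots+X_j)\ \ge\ \sum_j(d_j-d_{j+1})\frac{n_j}{s_j}.$$
Substituting the value of $n_j$ completes the proof. ∎

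Let $\alpha^*(\Delta,d)$ be the supremum, over instances obeying the bounds $\Delta$ and $d$, of $\inf\{r(x):x\text{ feasible}\}$.

**Theorem 4.3** *Let $\mu=\min\{\Delta,d\}$. The following bounds hold already on unit-capacity lines.*

1. *$\alpha^*(\Delta,d)\ge1+\frac49\lfloor\log_3\mu\rfloor$.*
2. *If $N\ge2$ is an integer and $\max\{\Delta,d\}\ge\mu^{N\ln N}$, then $\alpha^*(\Delta,d)\ge(1-1/N)^2H_\mu$.*

**Proof:**

1. Apply Lemma 4.2 with $k=1+\lfloor\log_3\mu\rfloor$ and $s_j=d_j=3^{k-j}$ for $j\le k$. The last term of the sum is 1, and every other term is $4/9$.

2. The bound of Lemma 4.2 is symmetric in the two sequences, so assume that $\mu=\Delta$. Set $s_1=\Delta$ and $s_{j+1}=\lfloor(1-1/N)s_j\rfloor$, and let $s_k$ be the last positive term. Then $k-1\le N\ln\Delta$. Set $d_j=N^{k-j}$ for $j\le k$, so that $d_1\le\Delta^{N\ln N}\le d$.

   Every integer $q$ with $s_{j+1}<q\le s_j$ exceeds $(1-1/N)s_j$. Therefore
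$$1-\frac{s_{j+1}}{s_j}=\sum_{q=s_{j+1}+1}^{s_j}\frac1{s_j}\ \ge\ \Big(1-\frac1N\Big)\sum_{q=s_{j+1}+1}^{s_j}\frac1q.$$
   Also $1-d_{j+1}/d_j\ge1-1/N$. Multiplying these bounds and summing over $j$ proves the claim. ∎

Together, Theorems 4.1 and 4.3 give
$$\alpha^*(\Delta,d)=\Theta(\log\min\{\Delta,d\}),\qquad \sup_d\alpha^*(\Delta,d)=H_\Delta,\qquad \sup_\Delta\alpha^*(\Delta,d)=(1+o(1))\ln d.$$
For the middle identity, let $\epsilon\to0$ and $N\to\infty$.

The instance in part 1 has $R=1$, $m=3^{k-1}$ and $n\le k3^{k-1}$. In terms of $\rho$, it gives the lower bound $\big(\frac{4}{9\ln3}-o(1)\big)\ln\rho$, and $\frac{4}{9\ln3}>0.404$. The exact coefficient of $\ln\rho$, which lies between this number and $1/2$, remains open.

### 4.3 Feasibility at all times and limited precision

The amounts sent by the flows can be real increments of bandwidth, as in [6]. Let $C$ be the total number of iterations, which all agents know in advance. By Lemma 3.2, every amount sent by flow $i$ is at most $2u_i$.

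Let each flow multiply these amounts by $\epsilon/(2\Delta C)$ and add them to its bandwidth. An edge recovers the original total from the change in its load. Over the whole run, these increments use at most $\epsilon c_e$ on edge $e$. At the end, flow $i$ adds $(1-\epsilon)x_i$ more. The bandwidths then never decrease and are feasible throughout, and $\alpha$ grows by a factor of at most $1/(1-\epsilon)$.

The algorithm also does not need exact sums. Suppose that every sum delivered to an agent is rounded up, with relative error at most $\epsilon/(4\Delta)$. The intervals that identify the classes stay disjoint. The total received by an edge changes by at most $\epsilon\tau/4$, so its counts stay exact. The implications in (2) also remain true, even with the additive error $\epsilon/(4K)$ of Section 4.1. It therefore suffices to deliver each sum as a floating-point number with $O(\log(\Delta/\epsilon))$ significant bits. Only the exponent depends on the magnitudes of the capacities.
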